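\documentclass[conference]{IEEEtran}
\usepackage{cite,amsmath,amssymb,amsthm,mathrsfs}
\usepackage{algorithm,algpseudocode}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem{problem}{Problem}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}
\newcommand{\algo}{\texttt{DitherControl}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\vol}{\operatorname{vol}}
\newcommand{\eps}{\varepsilon}
\newcommand{\done}{\hfill$\square$}

\begin{document}

\title{\LARGE \bf The Minimax Order of One-Step Suboptimality for Unknown Smooth Control-Affine Systems with Noiseless Samples}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study how closely a sample-and-hold controller can follow the one-step optimal control of an unknown control-affine system when it sees only noiseless samples of its own trajectory. The dynamics have $D\geq2$ bounded derivatives, the cost is convex with a Lipschitz gradient, and the state remains bounded. The bound of Djeumou et al.\ depends on the data and in general contains a term of order $\Delta t^2$, where $\Delta t$ is the time step. We show that, as $\Delta t\to0$, the best worst-case exponent is
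$p_D=\max_{\ell=1,2,\ldots}\min\{\ell,\,2+(D-1)/\ell\}$.
It is at least $7/3$ and lies between $\sqrt D$ and $\sqrt D+1$. For every $\eps>0$, our controller has suboptimality $O(\Delta t^{p_D-\eps})$ at every step after an initial number of steps that does not depend on $\Delta t$. It needs no derivative measurements and no controllability assumption, but it solves a possibly nonconvex problem in the control variable for each step. Conversely, with three states and a linear cost, no deterministic or randomized controller improves on $\Delta t^{p_D}$ by more than a logarithmic factor in the worst case.
\end{abstract}

\section{Introduction}

Suppose that a vehicle is damaged during operation and its model becomes useless. The controller must build a new model from the trajectory in progress, and every input spent on learning also acts on the vehicle. This paper asks how small the resulting loss can be if it must be small at \emph{every} sampling time.

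Djeumou, Vinod, Goubault, Putot, and Topcu~\cite{source} pose this task as a sequence of one-step optimal control problems for an unknown control-affine system of class $\mathscr C^D$. For convex quadratic costs, they bound the suboptimality of their algorithm \texttt{DaTaControl} by the width of an interval enclosure of the next state~\cite[Theorem~4]{source}. The width has a term of order $\Delta t$, which shrinks only if the data are informative, and a term of order $\Delta t^2$, which in general persists for any amount of data. The bound does not improve with $D$.

We determine the exponent that smoothness allows. For $D\geq2$, noiseless state samples, bounded states, and convex costs with Lipschitz gradient, it is
\begin{equation}\label{eq:p}
p_D=\max_{\ell=1,2,\ldots}\ \min\Big\{\ell,\ 2+\frac{D-1}{\ell}\Big\}.
\end{equation}
For $D=2,3,4,5,6$, its values are $7/3$, $8/3$, $3$, $3$, and $13/4$. For small $\Delta t$, our algorithm \algo{} has suboptimality $O(\Delta t^{p_D-\eps})$ at every step after a fixed number of initial steps (Theorem~\ref{thm:upper}). With at least three states, no controller guarantees a larger exponent over the whole class (Theorem~\ref{thm:lower}).

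The exponent grows like $\sqrt D$, although a local polynomial model approximates the next state to order $\Delta t^{D+1}$. The reason is that a near-optimal controller can afford only small perturbations of its input. When the optimal input jumps, the controller has to extrapolate from these perturbations, and the extrapolation amplifies the approximation error.

\algo{} rests on three observations. First, a perturbation of relative size $\gamma$ inside the set of inputs that are about $\Delta t^2$-suboptimal costs only about $\gamma\Delta t^2$. Second, the nominal inputs can be planned several steps ahead at negligible cost, so they do not react to the perturbations and cannot cancel them. Third, accuracy along all input sequences of length at most $D$ implies accuracy along longer ones. Thus, the model need not be identified in directions that the system cannot reach.

\noindent\textbf{Related work.}
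The journal version~\cite{journal} of~\cite{source} adds measurement noise, a condition on the time step, and complexity bounds. The work~\cite{swim} treats multi-step costs and dynamics that are polynomial in the input, again with a bound in terms of enclosure widths. Lipschitz enclosures have recently been used for safety filters~\cite{mesbah} and for cost bounds that converge when the data are sufficiently exciting~\cite{khattabi}. Vinod, Israel, and Topcu~\cite{vinod} obtain matching bounds on the \emph{average} one-step suboptimality as the number of steps grows, given an oracle for the gradient of the unknown objective. We instead bound the \emph{largest} suboptimality in terms of $\Delta t$ and $D$. We are not aware of an earlier guarantee of order higher than $\Delta t^2$ in this setting.

The idea of learning from small perturbations of a near-optimal input comes from myopic control~\cite{ornik}, which estimates the velocities available at the current state. Adapting the perturbations to the shape of the objective is familiar from bandit convex optimization~\cite{hazan}. Our block argument is related to the block small-ball method~\cite{simchowitz}, which~\cite{musavi} applies to analytic systems with finitely many unknown parameters. The balance between extrapolation error and decay of Taylor coefficients also appears in stable extrapolation~\cite{demanet}. Benefits of higher smoothness in drifting environments are known for stochastic bandits~\cite{jia}. Our lower bound uses the standard method of nearly indistinguishable mixtures~\cite{tsybakov}.

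All proofs are collected in the Appendix.

\section{Preliminaries and Problem Statement}

We abbreviate $\Delta t$ by $h$. We write $\|\cdot\|$ for the Euclidean norm, $\vol$ for the Lebesgue measure, and $[1;u]$ for the vector $u$ with a $1$ prepended. A convex body is a compact convex set with nonempty interior.

\subsection{Two Known Inequalities}

Let $W\subset\R^r$ be a convex body, $E\subseteq W$ a set of positive measure, and $P$ a polynomial of degree at most $\nu$. The Remez inequality of Brudnyi and Ganzburg~\cite{remez} states that
\begin{equation}\label{eq:remez}
\sup_W\|P\|\leq\Big(\frac{4r\vol W}{\vol E}\Big)^{\nu}\sup_E\|P\|.
\end{equation}
The vector-valued case follows from the scalar case by taking inner products with unit vectors.

If $c$ is convex on a Euclidean space and $\nabla c$ is $L$-Lipschitz, then~\cite[Theorem~2.1.5]{nesterov}
\begin{equation}\label{eq:coco}
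c(\zeta)-c(\zeta')-\nabla c(\zeta')^{\mathrm T}(\zeta-\zeta')\geq\frac{\|\nabla c(\zeta)-\nabla c(\zeta')\|^2}{2L}.
\end{equation}

\subsection{Problem Statement}

The system is
\begin{equation}\label{eq:sys}
\dot x=F(x,u)=f(x)+G(x)u,\qquad u\in\cU,
\end{equation}
where $f$ and $G$ are unknown and $\cU\subset\R^m$ is a known convex body. Let $\cX\subset\R^n$ be a compact box. As in~\cite{source}, we consider the system while its state is in $\cX$.

\begin{assumption}[\textsc{Smooth dynamics}]\label{as:dyn}
The functions $f$ and $G$ are $\mathscr C^D$ on $\R^n$ for a known $D\geq2$, and their partial derivatives of orders $0,\ldots,D$ are bounded by $M$.
\end{assumption}

Functions that are $\mathscr C^D$ on a neighborhood of $\cX$ satisfy this assumption after a smooth cutoff outside $\cX$.

\begin{assumption}[\textsc{Smooth convex cost}]\label{as:cost}
The known cost $c(x,u,y)$ is jointly convex on $\R^n\times\R^m\times\R^n$, its gradient is $L$-Lipschitz, and $\|\nabla c(0)\|\leq L$.
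\end{assumption}

Every convex quadratic cost, as considered in~\cite[Assumption~2]{source}, satisfies Assumption~\ref{as:cost} for some $L$.

At time $t_i=ih$, the controller measures $x_i=x(t_i)$ exactly and chooses an input $u_i\in\cU$, which is held until $t_{i+1}$. Let $\Phi(x,u)$ be the state reached from $x$ in time $h$ under the constant input $u$. Define
\begin{equation*}
J(x,u)=c(x,u,\Phi(x,u)),\qquad c_i^\star=\min_{u\in\cU}J(x_i,u).
\end{equation*}
The \emph{suboptimality} of step $i$ is $\rho_i=J(x_i,u_i)-c_i^\star$.

\begin{problem}[\textsc{Order of the suboptimality}]\label{prob}
Find the supremum of the exponents $p$ for which some controller guarantees $\rho_i=O(h^p)$ at all steps after a bounded number of initial steps, uniformly over the systems and costs of Assumptions~\ref{as:dyn} and~\ref{as:cost}.
\end{problem}

Let $k=\lfloor\sqrt D\rfloor+1$. A positive integer $\ell$ satisfies $\ell\leq2+(D-1)/\ell$ exactly when $\ell\leq k$. Therefore,
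\begin{equation}\label{eq:pk}
p_D=\max\Big\{k,\ 2+\frac{D-1}{k+1}\Big\},
\end{equation}
which gives $\sqrt D<p_D\leq\sqrt D+1$. Taking $\ell=3$ in~\eqref{eq:p} gives $p_D\geq7/3$.

\begin{example}[\textsc{Unicycle}]\label{ex}
The unicycle of~\cite{source}, with $\dot p_x=v\cos\phi$, $\dot p_y=v\sin\phi$, $\dot\phi=\omega$, input $(v,\omega)$, and cost $\frac12\|y\|^2$, satisfies both assumptions for every $D$.
\end{example}

\section{Prediction of the Next State of Unknown Dynamical Systems}

Fix $\eps\in(0,1/4]$, $q>0$, and an integer $\ell$ that attains the maximum in~\eqref{eq:p}. Let $A_\theta:\R^n\times\R^m\to\R^{n\times(m+1)}$ be the polynomial of degree at most $D-1$ with coefficient vector $\theta\in\R^d$, where $d$ depends only on $n,m,D$. We set
\begin{equation}\label{eq:par}
\begin{gathered}
\kappa=h^{2-\eps},\quad \gamma=h^{(D-1)/\ell},\quad \delta=h^{p_D-\eps},\\
\nu=D^D,\quad B=\lceil\nu(2dD+q+1)/\eps\rceil,\quad H=BD.
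\end{gathered}
\end{equation}
For $h\leq1$, these choices give $\gamma\kappa\leq\delta$, $h^\ell\leq\delta$, and $h^{D+1}\leq\delta\leq h^2$.

The symbol $C$ and the notation $O(\cdot)$ stand for constants that depend only on $n,m,D,M,L,\cX,\cU,\eps,q$. We assume $h\leq h_0$, where $h_0\in(0,1]$ is sufficiently small in terms of the same quantities.

\subsection{Local Polynomial Model}

An \emph{epoch} consists of $H$ consecutive steps. Within an epoch, we number the states $x_0,\ldots,x_H$ and the inputs $u_0,\ldots,u_{H-1}$, and we put $a=x_0$. The models centered at $a$ are
\begin{align*}
\Psi_\theta(x,u)&=A_\theta(x-a,hu)[1;u],\\
\Phi_\theta(x,u)&=x+h\Psi_\theta(x,u).
\end{align*}
At the end of the epoch, we fit $\hat\Phi=\Phi_{\hat\theta}$, where $\hat\theta$ solves the linear least-squares problem
\begin{equation}\label{eq:fit}
\min_\theta\ \|\theta\|^2+h^{-2D-2}\sum_{j=0}^{H-1}\|\Phi_\theta(x_j,u_j)-x_{j+1}\|^2.
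\end{equation}

\begin{lemma}[\textsc{Local model}]\label{lem:model}
Under Assumption~\ref{as:dyn}, we have, uniformly on $\R^n\times\cU$,
\begin{equation}\label{eq:exp}
\begin{gathered}
\Phi=x+hF+O(h^2),\\
\partial\Phi/\partial x=I+O(h),\quad \partial\Phi/\partial u=hG+O(h^2).
\end{gathered}
\end{equation}
There is $\theta^\star$ with $\|\theta^\star\|\leq C$ such that $\Phi_{\theta^\star}(x,u)=\Phi(x,u)+O(h^{D+1})$ for $x=a+O(h)$ and $u\in\cU$. Moreover, $\|\hat\theta\|\leq C$ and $\|\Psi_{\hat\theta-\theta^\star}(x_j,u_j)\|\leq Ch^D$ for $0\leq j<H$.
\end{lemma}

The proof, in the Appendix, rescales time so that the flow becomes a uniformly smooth function of $(x,hu)$.

\subsection{Extrapolation from Small Perturbations}

Lemma~\ref{lem:model} bounds the error of the fitted model only at the data points. The next lemma bounds it throughout the following epoch, for inputs that may be far from those applied.

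\begin{lemma}[\textsc{Prediction from dithered inputs}]\label{lem:pred}
Fix an initial state $a$, a convex body $\cK\subseteq\cU$, a point $u^\circ\in\cK$, and nominal inputs $\bar u_0,\ldots,\bar u_{H-1}\in\cK$. Put $\cK^+=u^\circ+2(\cK-u^\circ)$. There is a set $\cV\subseteq\cK^H$ of relative measure at least $1-h^q$ such that the following holds for every $(v_0,\ldots,v_{H-1})\in\cV$ and every system that satisfies Assumption~\ref{as:dyn}. If the epoch uses the inputs
\begin{equation}\label{eq:dither}
u_j=(1-\gamma)\bar u_j+\gamma v_j,
\end{equation}
then
\begin{equation}\label{eq:pred}
\|\hat\Phi(x,u)-\Phi(x,u)\|\leq C\delta
\end{equation}
for all $u\in\cK^+\cap\cU$ and all states $x$ reachable from $x_H$ in $0,\ldots,H-1$ steps with inputs in $\cK^+\cap\cU$.
\end{lemma}

The proof, in the Appendix, divides the epoch into $B$ blocks of $D$ steps. Inequality~\eqref{eq:remez} shows that each block is likely to expose any given model error that matters in the next epoch.

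\begin{remark}
The lemma does not say that $\hat\theta$ is close to $\theta^\star$. For example, if $f=0$ and $G=0$, the data carry no information about the dynamics away from $a$. The bound~\eqref{eq:pred} still holds, since no other state is reachable.
\end{remark}

\section{Control Synthesis with High-Order Suboptimality}

It remains to choose $\cK$. It must contain the future optimal inputs, yet be small enough that the dither~\eqref{eq:dither} is cheap. We use a sublevel set of an estimate of the convex function
\begin{equation*}
g_x(u)=c(x,u,x+hF(x,u)).
\end{equation*}
For a continuous function $\varphi$ on $\cU$, define
\begin{equation*}
\Lambda[\varphi]=\kappa+\varphi-\min_{\cU}\varphi .
\end{equation*}
We write $\varphi\approx\psi$ if $\Lambda[\varphi]=(1+O(h^{\eps/2}))\Lambda[\psi]$ uniformly on $\cU$. Up to a change of constants, this relation is symmetric and transitive.

\begin{lemma}[\textsc{Stability of near-optimal inputs}]\label{lem:cost}
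Let Assumptions~\ref{as:dyn} and~\ref{as:cost} hold, let $a\in\cX$, and let $x,x'=a+O(h)$.
\begin{enumerate}
\item[(i)] On $\cU$, the function $J(x,\cdot)-g_x$ is $O(h^2)$ and has Lipschitz constant $O(h^2)$.
\item[(ii)] We have $J(x,\cdot)\approx g_a$ and $g_x\approx g_a$.
\item[(iii)] If $\Lambda[g_a]\leq3\kappa$ at two inputs $u$ and $u'$, then $J(x,u)-J(x,u')$ and $J(x',u)-J(x',u')$ differ by at most $C\sqrt\kappa\,\|x-x'\|$.
\end{enumerate}
\end{lemma}

The proof, in the Appendix, uses~\eqref{eq:coco} to show that all near-optimal inputs yield almost the same gradient of the cost.

Algorithm~\ref{alg} describes the controller. Ties in the minimizations are broken lexicographically. In epoch $e$, we denote by $\cV_e$ the set of Lemma~\ref{lem:pred} for the state $a_e$, the convex body $\cK_e$, a minimizer $u^\circ$ of $\hat g_e$, and the planned inputs. All of these are fixed before the dither is chosen. At a step $i$ of an epoch $e\geq1$, the model also provides the estimate
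\begin{equation*}
\hat c_i=\min_{u\in\cK_e}c(x_i,u,\hat\Phi(x_i,u))
\end{equation*}
of the optimal cost.

\begin{algorithm}[t]
\caption{\algo{}: High-order approximation of the one-step optimal control.}\label{alg}
\begin{algorithmic}[1]
\Require Cost $c$, input set $\cU$, step $h$, parameters~\eqref{eq:par}.
\For{$e=0,1,2,\ldots$}
\State $a_e\gets x(t_{eH})$
\If{$e=0$}
\State $\hat g_0\gets0$, $\cK_0\gets\cU$; pick any $\bar u_0,\ldots,\bar u_{H-1}\in\cU$
\Else
\State $\hat F(u)\gets A_{\hat\theta}(a_e-a_{e-1},0)[1;u]$
\State $\hat g_e(u)\gets c(a_e,u,a_e+h\hat F(u))$
\State $\cK_e\gets\{u\in\cU:\hat g_e(u)\leq\min_{\cU}\hat g_e+\kappa\}$
\State $\hat x_0\gets a_e$
\For{$j=0,\ldots,H-1$}
\State $\bar u_j\gets\arg\min_{u\in\cK_e}c(\hat x_j,u,\hat\Phi(\hat x_j,u))$\label{line:plan}
\State $\hat x_{j+1}\gets\hat\Phi(\hat x_j,\bar u_j)$
\EndFor
\EndIf
\State Choose $v\in\cK_e^H$ and apply the inputs~\eqref{eq:dither}
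\State Fit $\hat\theta$ and $\hat\Phi$ by~\eqref{eq:fit}, with center $a_e$
\EndFor
\end{algorithmic}
\end{algorithm}

\begin{theorem}[\textsc{High-order suboptimality bound}]\label{thm:upper}
Let Assumptions~\ref{as:dyn} and~\ref{as:cost} hold, and let $h\leq h_0$. If Algorithm~\ref{alg} chooses $v\in\cV_e$ in each epoch, then
\begin{equation}\label{eq:main}
\rho_i+|\hat c_i-c_i^\star|\leq Ch^{p_D-\eps}
\end{equation}
for every $i\geq H$ such that $x_0,\ldots,x_i\in\cX$. In particular, a deterministic controller with this guarantee exists.

If $v$ is instead drawn uniformly from $\cK_e^H$, afresh in each epoch, then for every $T$, with probability at least $1-Th^q$, the bound~\eqref{eq:main} holds for all such $i<T$.
\end{theorem}

The proof, in the Appendix, shows by induction that the sets $\cK_e$ contain the optimal inputs and change slowly enough for Lemma~\ref{lem:pred} to apply.

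\begin{remark}
The randomized controller uses neither $M$ nor $L$. The deterministic controller uses $M$ through $\cV_e$, and we do not claim that it is efficient. If Assumption~\ref{as:dyn} holds for every $D$, as in Example~\ref{ex}, then any prescribed order in $h$ is attained by taking $D$ large.
\end{remark}

\section{Comparison with Other Controllers}

\subsection{Interval-Based Control}

The quantity $|\hat c_i-c_i^\star|$ in~\eqref{eq:main} is the counterpart of the one bounded in~\cite[Theorem~4]{source}. That bound involves the width of an interval vector $\mathcal B_i$. If the only side information consists of Lipschitz bounds, the $r$-th component of this width is at least $L_{f_r}\|f(x_i)\|_1h^2$, where $L_{f_r}$ is the bound for the $r$-th component of $f$. This holds for all data and all $D$. In contrast, the exponent in~\eqref{eq:main} exceeds $2$ for every $D\geq2$, and~\eqref{eq:main} requires no hypothesis on the diversity of the data.

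The higher order has a price. Line~\ref{line:plan} of Algorithm~\ref{alg} is a problem in $m$ variables that, like the minimization of $J(x_i,\cdot)$ itself, need not be convex. \texttt{DaTaControl} solves only convex problems. Also, $H$ and $C$ are large, so the comparison is asymptotic in $h$.

\subsection{Arbitrary Controllers}

The exponent $p_D$ cannot be improved, even with the derivative measurements used in~\cite{source} and with an initial phase of order $1/h$ steps.

\begin{theorem}[\textsc{Lower bound}]\label{thm:lower}
Let $D\geq2$, $n\geq3$, $\cU=[0,1]^m$, $x_0=0$, and $c(x,u,y)=(y)_3$. There are a constant $M$ and a box $\cX$, independent of $h$, with the following property. Let $h\leq1/4$, and consider any deterministic or randomized controller that chooses $u_i$ from $x_i$ and $\{(x_j,F(x_j,u_j),u_j)\}_{j<i}$. There is a system that satisfies Assumption~\ref{as:dyn} and stays in $\cX$ for $t\leq2$ such that, with probability at least $1/4$,
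\begin{equation}\label{eq:lower}
\max_{1/4\leq t_i\leq5/4}\rho_i>\frac{h^{p_D}}{4k\,(1+\ln\lceil1/h\rceil)},
\end{equation}
where $k=\lfloor\sqrt D\rfloor+1$.
\end{theorem}

The proof, in the Appendix, constructs a system that forces near-optimal inputs to be small until a certain step. At that step, the optimal input depends on the sign of a term that small inputs do not reveal.

Since $Hh<1/4$ for small $h$, Theorems~\ref{thm:upper} and~\ref{thm:lower} show that the answer to Problem~\ref{prob} is $p_D$ whenever the class contains the instances of Theorem~\ref{thm:lower}. Particular costs or systems may allow larger exponents.

\section{Conclusion}

For $\mathscr C^D$ control-affine systems with $D\geq2$, smooth convex costs, bounded states, and noiseless samples, on-the-fly control can be made accurate to any order below $p_D$ at every step after an initial phase. With three or more states, this exponent is optimal in the worst case. We have not treated measurement noise or the optimal exponent for $n\leq2$, and we have not optimized the length of the initial phase.

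\appendices
\section{}

\section*{Proof of Lemma~\ref{lem:model}}

For $w$ in a fixed ball centered at $0$ and containing $\cU$, let $\xi(\tau)$ solve $\xi'=hf(\xi)+G(\xi)w$ with $\xi(0)=x$. Define
\begin{equation*}
A(x,w)=\int_0^1\big[f(\xi(\tau))\ \ G(\xi(\tau))\big]\,d\tau .
\end{equation*}
The variational equations and Gr\"onwall's inequality show that $A$ is $\mathscr C^D$ and that its derivatives of orders $0,\ldots,D$ are bounded uniformly in $x$, $w$, and $h\leq1$. Rescaling time in~\eqref{eq:sys} gives
\begin{equation*}
\Phi(x,u)=x+hA(x,hu)[1;u].
\end{equation*}
Since $A(x,hu)=[f(x)\ \ G(x)]+O(h)$, this identity and its first derivatives give~\eqref{eq:exp}.

Let $A_{\theta^\star}(x-a,w)$ be the Taylor polynomial of $A$ of degree $D-1$ at $(a,0)$. Its coefficients are bounded, and its remainder is $O(h^D)$ when $(x-a,w)=O(h)$. This proves the claim on $\theta^\star$.

Since $F$ is bounded, all states of the epoch are $a+O(h)$. Hence, the objective in~\eqref{eq:fit} is at most $C$ at $\theta^\star$, and thus at $\hat\theta$. It follows that $\|\hat\theta\|\leq C$ and that both models have residuals $O(h^{D+1})$. The difference of the residuals is $h\Psi_{\hat\theta-\theta^\star}(x_j,u_j)$. \done

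\section*{Proof of Lemma~\ref{lem:pred}}

By Lemma~\ref{lem:model}, there is a constant $R$ that bounds $\|\theta^\star\|$ and $\|\hat\theta-\theta^\star\|$ for all admissible systems and inputs. Consider a pair $(\theta,\vartheta)$ with $\|\theta\|,\|\vartheta\|\leq R$. We think of $\theta$ as the system and of $\vartheta$ as the model error.

A \emph{word} is a finite sequence of inputs in the bounded set $\cK^+\supseteq\cK$. For a word $w=(w_1,\ldots,w_j)$ of length $1\leq|w|\leq2H$, define
\begin{equation*}
z_1=a,\quad z_{l+1}=\Phi_\theta(z_l,w_l),\quad Y(w)=\Psi_\vartheta(z_j,w_j).
\end{equation*}
The quantities $z_l-a$ and $Y(w)$ result from a bounded number of compositions of polynomials in bounded variables. Hence, $z_l=a+O(h)$, and $Y(w)$ is $C$-Lipschitz in $(\theta,\vartheta)$.

\emph{Step 1: Short words suffice.}
For a possibly empty word $\pi$ with $|\pi|\leq H$, put
\begin{equation*}
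S(\pi)=\sup\{\|Y(\pi w)\|:1\leq|w|\leq D\}.
\end{equation*}
We claim that every nonempty word $w$ with $|\pi w|\leq2H$ satisfies
\begin{equation}\label{eq:short}
\|Y(\pi w)\|\leq C\,(S(\pi)+h^D).
\end{equation}

Write $w=(w_1,\ldots,w_r,u)$. Starting from the state reached after $\pi$, apply the maps $z\mapsto z+\tau_l\Psi_\theta(z,w_l)$ for $l=1,\ldots,r$, and evaluate $\Psi_\vartheta(\cdot,u)$ at the result. This defines a polynomial $Z(\tau)$ with bounded degree and bounded coefficients. For $I\subseteq\{1,\ldots,r\}$, let $\mathbf 1_I$ be its indicator vector and $w_I$ the corresponding subword. Then $Z(h\mathbf 1_I)=Y(\pi w_Iu)$.

Let $Q$ be the part of $Z$ of degree at most $D-1$, so that $Z=Q+O(h^D)$ on $[0,h]^r$. Mixed finite differences of $Q$ of order at least $D$ vanish. Inclusion--exclusion therefore gives
\begin{equation*}
Q(h,\ldots,h)=\sum_{|I'|\leq D-1}\ \sum_{I\subseteq I'}(-1)^{|I'|-|I|}Q(h\mathbf 1_I).
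\end{equation*}
The number of terms is bounded, and each has norm at most $S(\pi)+Ch^D$. This proves~\eqref{eq:short}.

\emph{Step 2: One block.}
Draw $v$ uniformly from $\cK^H$, and divide the epoch into $B$ blocks of $D$ steps. Fix a block and condition on the word $\pi$ applied before it. For $1\leq j\leq D$, consider $P(w)=Y(\pi w)$ as a polynomial in $w\in\R^{mj}$. Its degree is at most $D^j\leq\nu$.

In the recursion for $z_l$, an input $w_l$ occurs only as $hw_l$. Hence, $P(w)=\tilde P(hw)[1;w_j]$ for a polynomial $\tilde P$ with bounded coefficients. Consequently, on bounded sets,
\begin{equation}\label{eq:decay}
\|\partial^\alpha P\|\leq Ch^{|\alpha|-1}\qquad\text{for }|\alpha|\geq1 .
\end{equation}

Let $\bar w$ and $\omega$ be the first $j$ nominal and applied inputs of the block, respectively. Define
\begin{equation*}
W=(1-\gamma)\bar w+\gamma\cK^j,\quad W^+=(1-\gamma)\bar w+\gamma(\cK^+)^j.
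\end{equation*}
Since $\bar w$ is fixed, $\omega$ is conditionally uniform on $W$. Also, $W\subseteq W^+$ and $\vol W^+=2^{mj}\vol W$. Put $\eta=h^{\eps/\nu}$ and $\lambda=(4mD2^{mD}/\eta)^\nu=O(h^{-\eps})$. With conditional probability at least $1-\eta$,
\begin{equation}\label{eq:success}
\sup_{W^+}\|P\|\leq\lambda\|P(\omega)\| .
\end{equation}
Indeed, if the set $E\subseteq W$ on which~\eqref{eq:success} fails had measure larger than $\eta\vol W$, then~\eqref{eq:remez} would give $\sup_{W^+}\|P\|<\sup_{W^+}\|P\|$. Call the block \emph{successful} for $(\theta,\vartheta)$ if~\eqref{eq:success} holds for all $j=1,\ldots,D$. This has conditional probability at least $1-D\eta$.

For $w\in(\cK^+)^j$, expand
\begin{equation*}
P(\bar w+t(w-\bar w))=\sum_{r=0}^{\nu}b_rt^r .
\end{equation*}
The argument of $P$ lies in $W^+$ for $t\in[0,\gamma]$. Equivalence of norms on polynomials of degree at most $\nu$ on $[0,1]$ thus gives $\|b_r\|\leq C\gamma^{-r}\sup_{W^+}\|P\|$. By~\eqref{eq:decay}, we also have $\|b_r\|\leq Ch^{r-1}$ for $r\geq1$. We use the first bound for $r<\ell$ and the second for $r\geq\ell$, and we set $t=1$. For a successful block, we obtain
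\begin{equation}\label{eq:block}
S(\pi)\leq C\big(h^{-\eps}\gamma^{1-\ell}\,Y_{\max}+h^{\ell-1}\big),
\end{equation}
where $Y_{\max}=\max_{0\leq j<H}\|Y(u_0,\ldots,u_j)\|$.

\emph{Step 3: All pairs at once.}
Take an $h^D$-net of the set of pairs $(\theta,\vartheta)$ with at most $Ch^{-2dD}$ elements. Let $\cV$ be the set of $v$ for which every element of the net has a successful block. This set does not depend on $f$ or $G$. By successive conditioning and~\eqref{eq:par}, its complement has relative measure at most
\begin{equation*}
Ch^{-2dD}(D\eta)^B\leq Ch^{q+1}\leq h^q .
\end{equation*}

Let $v\in\cV$, and let $\mathbf u=(u_0,\ldots,u_{H-1})\in\cK^H$ be the applied word. For an element of the net, we apply~\eqref{eq:short} and~\eqref{eq:block} to the prefix $\pi$ of $\mathbf u$ that precedes a successful block. For all words $w$ with $1\leq|w|\leq H$, we get
\begin{equation}\label{eq:all}
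\|Y(\mathbf uw)\|\leq C\big(h^{-\eps}\gamma^{1-\ell}(Y_{\max}+h^D)+h^{\ell-1}\big).
\end{equation}
Replacing a pair by a nearest element of the net changes each value of $Y$ by $O(h^D)$. Hence,~\eqref{eq:all} holds for all pairs, with a larger $C$.

\emph{Step 4: The fitted model.}
Take $\theta=\theta^\star$ and $\vartheta=\hat\theta-\theta^\star$. By Lemma~\ref{lem:model}, under any sequence of at most $2H$ inputs in $\cU$, the states $z_l$ are within $O(h^{D+1})$ of the true states. The last claim of that lemma then gives $Y_{\max}\leq Ch^D$.

Let $x$ and $u$ be as in the statement, and let $w$ consist of the inputs that lead from $x_H$ to $x$, followed by $u$. Then
\begin{equation*}
\hat\Phi(x,u)-\Phi(x,u)=hY(\mathbf uw)+O(h^{D+1}).
\end{equation*}
Since $\gamma^\ell=h^{D-1}$, we have $h^{D+1-\eps}\gamma^{1-\ell}=\gamma\kappa$. By~\eqref{eq:all}, the error is at most $C(\gamma\kappa+h^\ell+h^{D+1})\leq C\delta$. \done

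\section*{Proof of Lemma~\ref{lem:cost}}

We first record a criterion. For any real number $b$,
\begin{equation}\label{eq:crit}
|\varphi-\psi-b|\leq Ch^{\eps/2}\Lambda[\psi]\ \text{ on }\cU\quad\Longrightarrow\quad\varphi\approx\psi .
\end{equation}
To see this, normalize so that $b=0$ and $\min\psi=0$, and put $\mu=Ch^{\eps/2}\leq1$. Then $\varphi\geq(1-\mu)\psi-\mu\kappa\geq-\mu\kappa$, and $\varphi\leq\mu\kappa$ at a minimizer of $\psi$. Hence, $|\min\varphi|\leq\mu\kappa$ and $|\Lambda[\varphi]-\Lambda[\psi]|\leq2\mu\Lambda[\psi]$.

All arguments of $c$ below lie in a bounded set, on which $\nabla c$ is bounded and Lipschitz. Part~(i) therefore follows from~\eqref{eq:exp} and the chain rule.

Put $\zeta(u)=(a,u,a+hF(a,u))$, and let $u_a$ minimize $g_a=c\circ\zeta$ on $\cU$. Since $\zeta$ is affine, optimality gives $\nabla c(\zeta(u_a))^{\mathrm T}(\zeta(u)-\zeta(u_a))\geq0$ for $u\in\cU$. By~\eqref{eq:coco},
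\begin{equation*}
\|\nabla c(\zeta(u))-\nabla c(\zeta(u_a))\|^2\leq2L\,\Lambda[g_a](u).
\end{equation*}
For $x=a+O(h)$, the expansions~\eqref{eq:exp} give $\nabla_xJ(x,u)=(\nabla_xc+\nabla_yc)(\zeta(u))+O(h)$. Since $h=h^{\eps/2}\sqrt\kappa\leq h^{\eps/2}\sqrt{\Lambda[g_a]}$, we deduce
\begin{equation}\label{eq:grad}
\|\nabla_xJ(x,u)-\nabla_xJ(x,u_a)\|\leq C\sqrt{\Lambda[g_a](u)} .
\end{equation}
Integrating~\eqref{eq:grad} from $x'$ to $x$, for both $u$ and $u'$, proves~(iii). Integrating it from $a$ to $x$ gives
\begin{equation*}
|J(x,u)-J(a,u)-b|\leq Ch^{\eps/2}\Lambda[g_a](u),
\end{equation*}
where $b=J(x,u_a)-J(a,u_a)$. By~(i) and $h^2\leq h^\eps\Lambda[g_a]$, we may replace $J(a,\cdot)$ by $g_a$ here, and also $J(x,\cdot)$ by $g_x$. Criterion~\eqref{eq:crit} then proves~(ii). \done

\section*{Proof of Theorem~\ref{thm:upper}}

\emph{Step 1: The sets $\cK_e$.}
Note that $\hat g_e$ is convex and that $\cK_e=\{\Lambda[\hat g_e]\leq2\kappa\}$ is a convex body. We show by induction that, as long as the epochs start in $\cX$,
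\begin{equation}\label{eq:inv}
\Lambda[\hat g_e]\leq\tfrac54\Lambda[g_{a_e}]\quad\text{on }\cU .
\end{equation}
For $e=0$, this holds because $\Lambda[\hat g_0]=\kappa$.

Assume~\eqref{eq:inv}, and suppose that epoch $e$ uses $v\in\cV_e$. Write $a=a_e$ and $a'=a_{e+1}=a+O(h)$. Let $\hat\Phi$ and $\hat F$ be the models used in epoch $e+1$. Since $\hat\theta$ is bounded, $\hat F$ is bounded and $\hat\Phi(a',u)=a'+h\hat F(u)+O(h^2)$. Together with~\eqref{eq:exp},~\eqref{eq:pred}, and $\delta\leq h^2$, this shows that the affine function $\Delta(u)=\hat F(u)-F(a',u)$ is $O(h)$ on $\cK_e$.

For $u\in\cU$, put $t=\Lambda[\hat g_e](u)/\kappa\geq1$ and $u'=u^\circ+(u-u^\circ)/t$, where $u^\circ$ minimizes $\hat g_e$. By convexity, $u'\in\cK_e$. Hence, $\Delta(u)=t\Delta(u')-(t-1)\Delta(u^\circ)=O(ht)$. Using~\eqref{eq:inv} and Lemma~\ref{lem:cost}(ii), we obtain
\begin{align*}
|\hat g_{e+1}(u)-g_{a'}(u)|&\leq Ch^2t=Ch^\eps\Lambda[\hat g_e](u)\\
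&\leq Ch^\eps\Lambda[g_{a'}](u).
\end{align*}
Criterion~\eqref{eq:crit} and Lemma~\ref{lem:cost}(ii) now give, for $x=a+O(h)$,
\begin{equation}\label{eq:chain}
\hat g_{e+1}\approx g_{a'}\approx g_a\approx J(x,\cdot).
\end{equation}
The only constant inherited from earlier epochs is $5/4$, so the constants in~\eqref{eq:chain} do not depend on $e$. For $h\leq h_0$, relation~\eqref{eq:chain} proves~\eqref{eq:inv} for $e+1$ and has two further consequences.

First, every minimizer of $J(x,\cdot)$ on $\cU$ satisfies $\Lambda[\hat g_{e+1}]\leq2\kappa$, so it belongs to $\cK_{e+1}$.

Second, $\Lambda[g_a]\leq\frac{12}5\kappa$ on $\cK_{e+1}$. By~\eqref{eq:inv}, $\Lambda[\hat g_e]\leq3\kappa$ on this set. By convexity, $(u+u^\circ)/2\in\cK_e$ for all $u\in\cK_{e+1}$, that is, $\cK_{e+1}\subseteq\cK_e^+\cap\cU$. Thus,~\eqref{eq:pred} applies throughout epoch $e+1$ to all input sequences in $\cK_{e+1}$.

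\emph{Step 2: The suboptimality in epoch $e+1$.}
We number the steps of this epoch by $0\leq j<H$. Let $x_j$ be the actual states, $\hat x_j$ the planned states, and $\bar x_j$ the states that the true system would reach from $a'$ under the nominal inputs. All of them are $a+O(h)$, where $\hat\Phi$ is $C$-Lipschitz. Induction on $j$, using~\eqref{eq:pred} at $\bar x_j$ and~\eqref{eq:exp}, gives
\begin{equation*}
\|\hat x_j-\bar x_j\|\leq C\delta,\qquad\|x_j-\bar x_j\|\leq C\gamma h .
\end{equation*}
It follows that the objective on line~\ref{line:plan} is within $C\delta$ of $J(\bar x_j,\cdot)$ on $\cK_{e+1}$. Let $u^\star$ minimize $J(x_j,\cdot)$ on $\cU$. Since $u^\star\in\cK_{e+1}$, we have
\begin{equation*}
J(\bar x_j,\bar u_j)-J(\bar x_j,u^\star)\leq C\delta .
\end{equation*}
Lemma~\ref{lem:cost}(iii) and $h\leq\sqrt\kappa$ transfer this bound to the actual state:
\begin{equation*}
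J(x_j,\bar u_j)-J(x_j,u^\star)\leq C\delta+C\gamma\kappa .
\end{equation*}
Finally, Lemma~\ref{lem:cost}(i) and the convexity of $g_{x_j}$ bound the cost of the dither:
\begin{align*}
J(x_j,u_j)-J(x_j,\bar u_j)&\leq\gamma\big(g_{x_j}(v_j)-g_{x_j}(\bar u_j)\big)+C\gamma h^2\\
&\leq\gamma\Lambda[g_{x_j}](v_j)+C\gamma h^2\leq C\gamma\kappa .
\end{align*}
The last inequality uses $g_{x_j}\approx g_a$ and $v_j\in\cK_{e+1}$. Since $\gamma\kappa\leq\delta$, the suboptimality of the step is at most $C\delta$.

The applied inputs lie in $\cK_{e+1}$, so~\eqref{eq:pred} also holds at $x_j$. As $u^\star\in\cK_{e+1}$, the estimate of the optimal cost has error at most $C\delta$. This proves~\eqref{eq:main}.

\emph{Step 3: The choice of the dither.}
The set $\cV_e$ is nonempty and is determined by the constants of the class and by quantities known at the start of epoch $e$. Selecting one of its elements defines a deterministic controller. Given the past, a uniform draw misses $\cV_e$ with probability at most $h^q$. A union bound over at most $T$ epochs completes the proof. \done

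\section*{Proof of Theorem~\ref{thm:lower}}

It suffices to treat $n=3$ and $m=1$, since further states and inputs can be left idle. Write $p=p_D$ and
\begin{equation*}
N=\lceil1/h\rceil,\quad\alpha=h^{p-k},\quad\beta=\frac{h^{p-2}}{4k}.
\end{equation*}
Then $1\leq t_N\leq5/4$, $k\geq2$, and $\alpha\leq1$ by~\eqref{eq:pk}. The right-hand side of~\eqref{eq:lower} is $\bar\rho=h^2\beta/(1+\ln N)$.

\emph{Step 1: The systems.}
Let $\chi:\R\to[0,1]$ be smooth, equal to $0$ on $(-\infty,1/2]$, and equal to $1$ on $[1,\infty)$. Let $\psi_0$ be smooth and supported in $(-1/2,1/2)$, with $\psi_0(0)=1$ and zero integral on each half of this interval. Let $\psi_1$ be smooth and supported in $(0,1)$, with integral $1$. For independent $\xi_j,\xi_j'$ uniform on $[-1,1]$, put
\begin{equation*}
b(s)=h^D\sum_{j=0}^N\big(\xi_j\psi_0(s/h-j)+\xi'_j\psi_1(s/h-j)\big).
\end{equation*}
The derivatives of $b$ of orders $0,\ldots,D$ are bounded independently of $h$, and
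\begin{equation}\label{eq:mask}
b(t_j)=h^D\xi_j,\qquad\frac1h\int_{t_j}^{t_{j+1}}b(s)\,ds=h^D\xi_j' .
\end{equation}

For $\sigma\in\{-1,0,1\}$, consider the system with state $(s,z,y)$ and dynamics
\begin{align*}
\dot s&=1,\qquad\dot z=\chi(s)u,\\
\dot y&=(t_N+h/2-s)u+\sigma\alpha z^{k-1}u+b(s).
\end{align*}
The cost is the next value of $y$. For $t\leq2$, all trajectories from the origin stay in a box $\cX$ that depends only on $D$. We multiply the vector fields by a fixed smooth, compactly supported function equal to $1$ on $\cX$. Assumption~\ref{as:dyn} then holds with $M$ depending only on $D$. Let $\mathbb P_\sigma$ be the law of the inputs $(u_0,\ldots,u_N)$, including the randomness of both $b$ and the controller.

\emph{Step 2: Near-optimal inputs are small.}
For $\sigma=0$ and $j<N$, integration gives $\rho_j=(N-j)h^2u_j$. Call step $j<N$ \emph{compliant} if $t_j<1/4$ or $(N-j)h^2u_j\leq\bar\rho$. Let $\mathcal C$ be the event that all steps $j<N$ are compliant.

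A step with $t_j<1/4$ ends before time $1/2$, so $z=0$ throughout it. If steps $0,\ldots,j$ are compliant, the bound on the harmonic sum gives
\begin{equation}\label{eq:small}
\sum_{l\leq j,\ t_l\geq1/4}u_l\leq\beta,\qquad0\leq z\leq h\beta\ \text{ on }[0,t_{j+1}].
\end{equation}

\emph{Step 3: Small inputs hide $\sigma$.}
Given the past observations and $u_j$, the only new information from step $j$ consists of $\dot y(t_j)$ and $(y(t_{j+1})-y(t_j))/h$. By~\eqref{eq:mask}, earlier observations do not involve $\xi_j$ or $\xi_j'$. The two new numbers are therefore conditionally independent and uniform on intervals of length $2h^D$. Changing $\sigma$ from $0$ to $\pm1$ shifts each interval by at most $\alpha z(t_{j+1})^{k-1}u_j$. Hence, the total variation distance between the two conditional laws is at most $\alpha h^{-D}z(t_{j+1})^{k-1}u_j$.

Couple the runs for $0$ and for $\sigma=\pm1$ by giving the controller the same random seed and coupling the observations maximally at each step, as long as the histories agree. By~\eqref{eq:small}, the probability that the histories first separate at a step $j<N$ with steps $0,\ldots,j$ all compliant is at most
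\begin{equation*}
\alpha h^{-D}(h\beta)^{k-1}\beta=(4k)^{-k}h^{(k+1)p-2k-1-D}\leq\frac1{64}.
\end{equation*}
Here the exponent of $h$ is nonnegative by~\eqref{eq:pk}. Thus, every event $\mathcal E$ defined by $u_0,\ldots,u_N$ satisfies
\begin{equation}\label{eq:tv}
\mathbb P_\sigma(\mathcal E)\geq\mathbb P_0(\mathcal E\cap\mathcal C)-1/64 .
\end{equation}

\emph{Step 4: The decision at $t_N$.}
On $[t_N,t_{N+1}]$, we have $\chi=1$, and $t_N+h/2-s$ has integral zero. Put $z_N=z(t_N)\geq0$, which is determined by the inputs. Up to a term independent of $u$,
\begin{equation*}
J(x_N,u)=\frac{\sigma\alpha}{k}\big((z_N+hu)^k-z_N^k\big).
\end{equation*}
The optimal input is $0$ for $\sigma=1$ and $1$ for $\sigma=-1$. For any inputs, the values of $\rho_N$ for the two signs add up to
\begin{equation*}
\frac\alpha k\big((z_N+h)^k-z_N^k\big)\geq\frac{h^p}{k}.
\end{equation*}
Let $\mathcal E_\sigma$ be the set of input sequences for which the value for the sign $\sigma$ is at least $h^p/(2k)$, a number larger than $\bar\rho$. Every input sequence lies in $\mathcal E_1\cup\mathcal E_{-1}$.

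If $\mathbb P_0(\mathcal C)\leq2/3$, then~\eqref{eq:lower} holds with probability at least $1/3$ for $\sigma=0$. Otherwise, $\mathbb P_0(\mathcal E_\sigma\cap\mathcal C)\geq1/3$ for some $\sigma=\pm1$, and~\eqref{eq:tv} gives $\mathbb P_\sigma(\mathcal E_\sigma)\geq1/4$. In either case, the probability is an average over $b$. Hence, some fixed choice of $b$ gives a system for which~\eqref{eq:lower} holds with probability at least $1/4$. \done

\end{document}
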